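# THE VALUE OF WATCHING A PORTFOLIO WITH FIXED AND PROPORTIONAL TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

### Abstract

We compare periodic rebalancing with growth-optimal impulse control in a Black–Scholes market with one riskless asset and $d$ risky assets, without borrowing or short selling. Each trade costs a fixed fraction $1-e^{-k}$ of wealth and a proportional charge. We ask by what factor the costs must be divided for periodic rebalancing to match the optimal growth rate in every such market. Suppose that $d\ge2$ and that the logarithmic round-trip proportional cost is at most $k+k^{3/4}d^{-1/4}$. Then the answer, up to universal constants, is $\log d+(\log d)^2/(1+k)$. The order is the same if each trading date may be chosen at the preceding trade. The proof rests on an inequality between stopping times and deterministic times for the logarithm of a sum of geometric Brownian motions.

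*Keywords:* Portfolio optimization; transaction cost; impulse control; periodic rebalancing; optimal stopping

2020 Mathematics Subject Classification: Primary 91G10; Secondary 60G40; 93E20

## 1. Introduction

Duffie and Sun [4] introduced a trading fee equal to a fixed fraction of wealth. Their investor observes the portfolio only when trading, and the optimal intervals between trades have a fixed length. Morton and Pliska [11] kept the fee, allowed prices to be observed continuously, and reduced the maximization of growth to optimal stopping. Irle and Sass [8] treated one risky asset with proportional costs as well. Tamura [15] solved the problem with both costs for $d$ risky assets by means of an ergodic quasivariational inequality, with no smallness condition on the costs. The investor of [15] thus pays the fee of [4] but watches the market for free. It is natural to ask how much this privilege is worth.

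Periodic rebalancing of growth-optimal portfolios was studied by Kuhn and Luenberger [9] and Feng *et al.* [6]. The comparisons with optimal timing that we know of concern a fixed market and vanishing costs; see Atkinson and Wilmott [3] for the optimal policy under a small fee. Ekren *et al.* [5] showed that, for one risky asset and small proportional costs, time-based trading multiplies the loss by $(12/\pi)^{1/3}$. For fixed costs the closest work is that of Ando and Fukasawa [1], who studied high-frequency tracking in any dimension. Apart from the effect of time-varying coefficients, deterministic dates multiply the product of the tracking error and the number of trades by at most 3. This constant had been found for a scalar Brownian motion by Åström and Bernhardsson [2].

We fix the costs and the number of assets, and let the market vary. One investor uses the optimal strategy of [15]. Another returns to fixed weights at equally spaced dates, and is compensated by lower costs. (In the analysis of algorithms, such a comparison is called resource augmentation [14].) How large a discount does the second investor need in the worst market?

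Let $1-e^{-k}$ be the fee, and put
$$L:=1+\log d,\qquad R(d,k):=L+\frac{L^2}{1+k}.\tag{1.1}$$
We prove that the required factor is $R(d,k)$, up to universal constants, provided that $d\ge2$ and the round-trip proportional cost $\kappa$, defined in (2.3), is at most $k+k^{3/4}d^{-1/4}$. For fixed $d$, this range includes the scale $\kappa\asymp k^{3/4}$ at which the small-cost losses $k^{1/2}$ and $\kappa^{2/3}$ balance.

Two features of this result should be noted. The upper bound holds for all drifts and all nonsingular volatility matrices, including markets in which the Merton proportion is on or near the boundary of the simplex. The lower bound shows that the dimension-free constants of the asymptotic theory do not survive uniformly over markets: a factor of order $(\log d)^2$ is needed however small the fee is.

In Section 2 we describe the model and relate the growth rates to an undiscounted stopping problem. Section 3 contains the main estimate, which compares this problem with its restriction to deterministic times. We first show that if no deterministic time gives a large gain, then the drifts satisfy a quadratic inequality in a suitable numéraire. Gaussian inequalities then bound the gain at any stopping time.

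In Section 4 we construct markets in which the assets move on separated time scales. A deterministic date can exploit only one of them, whereas a stopping time can try them in turn. The two bounds are combined in Section 5.

## 2. Formulation of the problem

Let $W$ be a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Asset 0 is a bond with interest rate $r$. The discounted return of asset $i$ over $[0,t]$ is $e^{X^i_t}$, where
$$X^i_t=\beta_it+\sigma_i^\top W_t,\qquad 0\le i\le d.$$
Here $\beta_0=0$, $\sigma_0=0$, and $\sigma_1,\dots,\sigma_d\in\mathbb R^d$ are linearly independent. We call these data a *market*.

We write $\Delta=\{h\in[0,1]^{d+1}\mid\sum_ih^i=1\}$, with vertices $e_0,\dots,e_d$. The Hilbert–Schmidt norm of a matrix is $\|\cdot\|$. The letter $C$ denotes universal constants, which may change from line to line.

A unit of wealth invested with weights $h\in\Delta$ and then left alone has discounted value and weights
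$$U^h_t=\sum_ih^ie^{X^i_t},\qquad h^i_t=\frac{h^ie^{X^i_t}}{U^h_t}.$$
Set
$$\sigma(h)=\sum_ih^i\sigma_i,\qquad\Sigma(h)=\sum_ih^i(\sigma_i-\sigma(h))(\sigma_i-\sigma(h))^\top .$$
Itô's formula gives
$$d\log U^h_t=f(h_t)\,dt+\sigma(h_t)^\top dW_t,\qquad f(h):=\sum_ih^i\beta_i+\tfrac12\operatorname{tr}\Sigma(h).\tag{2.1}$$

### 2.1. Costs and strategies

The costs are those of [15]. A *cost schedule* $\mathcal C$ consists of a fee $k>0$ and of buying and selling rates $\lambda_i,\mu_i\in[0,1)$, $1\le i\le d$. A trade from weights $h$ to weights $g$ multiplies wealth by $e^{-k}w$, where $w=w(h,g)$ is the unique solution in $(0,1]$ of
$$w=1-\sum_{i=1}^d\{\lambda_i(wg^i-h^i)_++\mu_i(h^i-wg^i)_+\}.\tag{2.2}$$
With $\bar\lambda=\max_i\lambda_i$ and $\bar\mu=\max_i\mu_i$, define the round-trip cost and the turnover by
$$\kappa:=\log\frac{1+\bar\lambda}{1-\bar\mu},\qquad\Theta(h,g):=\tfrac12|h-g|_1.\tag{2.3}$$
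Note that $\Theta\le1$. By the triangle inequality, every nonzero $y\in\mathbb R_+^{d+1}$ satisfies
$$\Theta(y/|y|_1,h)\le|y-h|_1.\tag{2.4}$$

**Lemma 2.1.** *We have $-\log w(h,g)\le\kappa$. If $\kappa\le1$ then $-\log w(h,g)\le5\kappa\,\Theta(h,g)$.*

*Proof.* From (2.2), $1-w\le\bar\lambda w+\bar\mu$, which is the first claim. Next,
$$(wg^i-h^i)_+\le(g^i-h^i)_+,\qquad(h^i-wg^i)_+\le(h^i-g^i)_++(1-w)g^i.$$
Hence $(1-\bar\mu)(1-w)\le(\bar\lambda+\bar\mu)\Theta$, that is, $1-w\le(e^\kappa-1)\Theta$. The second claim follows from $-\log w\le(1-w)/w$ and $e(e-1)<5$. ∎

**Definition 2.1.** A *strategy* is an increasing sequence of stopping times $\tau_n\to\infty$, $n\ge1$, with $\mathcal F_{\tau_n}$-measurable target weights in $\Delta$. The value $\tau_n=\infty$ is allowed, and $\tau_0:=0$. A strategy is *scheduled* if each $\tau_{n+1}$ is $\mathcal F_{\tau_n}$-measurable. It is *periodic* if $\tau_n=nt$ for a constant $t>0$ and all targets equal one constant $h$.

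The growth rate of a strategy with wealth $V$ is $\liminf_{T\to\infty}T^{-1}\mathrm E[\log V_T]$. Its suprema over periodic, scheduled, and all strategies are denoted by
$$\rho_{\rm p}(\mathcal C)\le\rho_{\rm s}(\mathcal C)\le\rho(\mathcal C).$$

### 2.2. Reduction to a single holding period

For $l\in\mathbb R$, define
$$K(l):=\sup_{h\in\Delta,\ \tau}\mathrm E[\log U^h_\tau-l\tau],\qquad A(l):=\sup_{h\in\Delta,\ t\ge0}\mathrm E[\log U^h_t-lt],$$
where $\tau$ ranges over bounded stopping times. By (2.1), $K(l)$ arises from the undiscounted problem of [15, Section 3] with zero terminal reward.

Suppose that $\theta\le\theta'$ are bounded stopping times and that no trade occurs strictly between them. The Markov theory of optimal stopping [13, Chapter I] gives
$$\mathrm E\Big[\int_\theta^{\theta'}(f(h_s)-l)\,ds\,\Big|\,\mathcal F_\theta\Big]\le K(l)\,1_{\{\theta<\theta'\}}.\tag{2.5}$$
If $\theta'$ is $\mathcal F_\theta$-measurable, the Markov property gives the same bound with $A(l)$ in place of $K(l)$. The next lemma is a form of the reduction in [11].

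**Lemma 2.2.** (a) *If $K(l)\le k$ then $\rho(\mathcal C)\le r+l$. If $A(l)\le k$ then $\rho_{\rm s}(\mathcal C)\le r+l$.*

(b) *Let $\tau>0$ be a bounded stopping time of $W$. The strategy that trades to $h$, waits according to the rule $\tau$, and repeats has growth rate*
$$r+\frac{\mathrm E[\log U^h_\tau+\log w(h_\tau,h)]-k}{\mathrm E[\tau]}.$$

*Proof.* Let $n_T$ be the number of trades in $[0,T]$. Each trade reduces $\log V$ by at least $k$, and $f$ is bounded. So $\mathrm E[\log V_T]=-\infty$ if $\mathrm E[n_T]=\infty$. Otherwise, summing (2.5) over the holding periods gives
$$\mathrm E[\log(V_T/V_0)]\le(r+l)T+K(l)(1+\mathrm E[n_T])-k\,\mathrm E[n_T].$$
For scheduled strategies we may replace $K$ by $A$. This proves (a). Part (b) follows from (2.1) and the renewal–reward theorem. ∎

## 3. Stopping times against deterministic times

We bound $K(l)$ under the following hypothesis, in which $a_0:=1600^{-2}$.

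**Assumption 3.1.** *The number $a>0$ satisfies*
$$\mathrm E[\log U^h_t]-lt\le a\tag{3.1}$$
*for all $h\in\Delta$ and $t>0$. If $a\le a_0$, we require (3.1) only for pairs $(h,t)$ with $\mathrm E[\Theta(h_t,h)]\le(da)^{1/4}$.*

The relaxation for small $a$ will allow us to absorb proportional costs. Subtracting $l$ from every $\beta_i$, including $\beta_0$, does not change $h_t$. So in the proofs of this section we take $l=0$ and write $K=K(0)$. Applying (3.1) at the vertices and letting $t\to\infty$, we see that
$$\beta_i\le0\quad\text{for all }i.$$

For a vector $v\in\mathbb R^d$, to be chosen later, put
$$u_i=\sigma_i-v,\qquad\alpha_i=\beta_i+\tfrac12|u_i|^2,\qquad Z^i_t=\exp\{u_i^\top W_t-\tfrac12|u_i|^2t\}.$$
This is a change of numéraire. For bounded $\tau$ we have $\mathrm E[v^\top W_\tau]=0$, and therefore
$$\mathrm E[\log U^h_\tau]=\mathrm E\Big[\log\sum_ih^ie^{\alpha_i\tau}Z^i_\tau\Big].\tag{3.2}$$

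### 3.1. Estimates over a short period

We use two facts about a standard Gaussian vector $G$ in $\mathbb R^d$.

- *Hypercontractivity* (Nelson [12]). If $G'$ is an independent copy of $G$, then $\|\mathrm E[F(3^{-1/2}G+(2/3)^{1/2}G')\mid G]\|_4\le\|F(G)\|_2$.
- *The median is at most the mean* (Kwapień [10]). If $F$ is convex and $F(G)$ is integrable, then $\mathrm P(F(G)\le\mathrm E[F(G)])\ge\frac12$.

In the next two lemmas, $g^0,\dots,g^d\ge0$ and $t>0$ are such that $t|u_i|^2\le1$ whenever $g^i>0$. We set
$$N_s=\sum_ig^i(Z^i_s-1),\qquad Q=\sum_ig^iu_iu_i^\top,\qquad\nu^2=t\Big|\sum_ig^iu_i\Big|^2+t^2\|Q\|^2.$$

**Lemma 3.1.** *We have $\|N_t\|_2^2\ge\nu^2/2$ and $\|N_t\|_4^2\le e^3\nu^2$. Moreover, there is a universal $\delta\in(0,\frac1{10}]$ such that*
$$\mathrm P(N_T\le-\delta\nu)\ge5\delta\quad\text{for all }T\ge t.$$

*Proof.* We have
$$\mathrm E[N_s^2]=\sum_{n\ge1}\frac{s^n}{n!}\sum_{i,j}g^ig^j(u_i^\top u_j)^n.$$
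The $n$th inner sum is the squared norm of $\sum_ig^iu_i^{\otimes n}$, so it is nonnegative. It equals $\|Q\|^2$ for $n=2$, and it is at most $t^{2-n}\|Q\|^2$ for $n>2$. Hence $\mathrm E[N_t^2]\ge\nu^2/2$ and $\mathrm E[N_{3t}^2]\le e^3\nu^2$. Since $N_t=\mathrm E[N_{3t}\mid W_t]$, hypercontractivity gives the bound on $\|N_t\|_4$.

If $\nu=0$ then $N\equiv0$, so suppose that $\nu>0$. Hölder's inequality $\|N_t\|_2^3\le\|N_t\|_1\|N_t\|_4^2$ shows that
$$\mathrm E[(N_t)_-]=\tfrac12\|N_t\|_1\ge\nu/C.$$
The Paley–Zygmund inequality, applied to $(N_t)_-$, now gives $\mathrm P(N_t\le-\nu/C)\ge1/C$. Given $\mathcal F_t$, the variable $N_T$ is a convex function of $W_T-W_t$ with mean $N_t$. Thus $\mathrm P(N_T\le N_t\mid\mathcal F_t)\ge\frac12$, and the last claim follows. ∎

**Lemma 3.2.** *Suppose in addition that $g\in\Delta$ and that $\alpha_i\ge0$ whenever $g^i>0$. Then*
$$\mathrm E[\log U^g_t]\ge\frac te\sum_ig^i\alpha_i-100\nu^2,\qquad\mathrm E[\Theta(g_t,g)]\le2d^{1/4}(t\|Q\|)^{1/2}.$$

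*Proof.* Let $H=\sum_ig^iZ^i_t=1+N_t$. By Jensen's inequality,
$$\log\sum_ig^ie^{\alpha_it}Z^i_t\ge\log H+t\sum_ig^i\alpha_i\frac{Z^i_t}H.$$
If $g^i>0$, the Cauchy–Schwarz inequality gives $\mathrm E[Z^i_t/H]\ge1/\mathrm E[Z^i_tH]\ge1/e$. Also $\mathrm E[H^{-2}]\le\sum_ig^i\mathrm E[(Z^i_t)^{-2}]\le e^3$. Since $x-1-\log x\le(x-1)^2/x$ for $x>0$,
$$-\mathrm E[\log H]\le\mathrm E[N_t^2/H]\le\|N_t\|_4^2\,\|H^{-1}\|_2\le e^{9/2}\nu^2\le100\nu^2.$$
With (3.2), this proves the first inequality.

For the second, let $g^i>0$ and $s=t|u_i|^2\le1$. Since $0\le\alpha_i\le|u_i|^2/2$,
$$\mathrm E|e^{\alpha_it}Z^i_t-1|\le(e^{s/2}-1)+(e^s-1)^{1/2}\le2\sqrt s.$$
By (2.4), $\mathrm E[\Theta(g_t,g)]\le2(t\operatorname{tr}Q)^{1/2}$. Finally, $\operatorname{tr}Q\le\sqrt d\,\|Q\|$. ∎

### 3.2. Choice of the numéraire

**Proposition 3.1.** *Let Assumption 3.1 hold with $l=0$ and $a\le a_0$, and put $\varepsilon=200\sqrt a\le\frac18$. For every $\Lambda>0$, there exist $v$ and a positive semidefinite matrix $B$ with $\|B\|\le1$ such that*
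$$\alpha_i\le2\varepsilon^2\Lambda+\varepsilon\,u_i^\top Bu_i\qquad\text{if }|u_i|^2\le\Lambda,\tag{3.3}$$
$$\alpha_i\le2\varepsilon^2\Lambda+2\varepsilon|u_i|^2\qquad\text{for all }i.\tag{3.4}$$

*Proof.* Put $\phi_i=(2|\beta_i|-\Lambda)_+$. Let $h$ be a maximizer over $\Delta$ of the smooth function
$$f(h)-\varepsilon\sum_ih^i\phi_i-\varepsilon\big(\|\Sigma(h)\|^2+\varepsilon^2\Lambda^2\big)^{1/2}.$$
Write $\Sigma=\Sigma(h)$, and take
$$v=\sigma(h),\qquad B=(\|\Sigma\|^2+\varepsilon^2\Lambda^2)^{-1/2}\,\Sigma.$$
The derivative of $\Sigma(\cdot)$ at $h$ in the direction $e_i-h$ is $u_iu_i^\top-\Sigma$. So the derivative of the maximized function in that direction is $c_i-\bar c$, where
$$c_i=\alpha_i-\varepsilon\phi_i-\varepsilon\,u_i^\top Bu_i,\qquad\bar c=\sum_jh^jc_j.$$
Therefore $c_i\le\bar c$ for all $i$, with equality on the support of $h$.

It is enough to prove that $\bar c\le2\varepsilon^2\Lambda$. Indeed, (3.3) and (3.4) are trivial if $\alpha_i\le0$. If $\alpha_i>0$ then $2|\beta_i|<|u_i|^2$, so $\phi_i\le(|u_i|^2-\Lambda)_+$, and both follow from $c_i\le\bar c$.

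Suppose that $\bar c>2\varepsilon^2\Lambda$. Then $\alpha_i>0$ on the support of $h$. Since $\operatorname{tr}(B\Sigma)\ge\|\Sigma\|-\varepsilon\Lambda$, we also have
$$\sum_ih^i\alpha_i\ge\varepsilon^2\Lambda+\varepsilon\|\Sigma\|.\tag{3.5}$$
Choose $j$ in the support for which $\Gamma:=|u_j|^2$ is largest. Then $\Gamma\ge2\alpha_j>0$ and
$$\alpha_j\ge\varepsilon\phi_j\ge\varepsilon(\Gamma-2\alpha_j-\Lambda),$$
whence
$$2\alpha_j\ge\varepsilon(\Gamma-\Lambda).\tag{3.6}$$

We now increase the weight of asset $j$ and construct a pair that violates (3.1). Set
$$x=\frac{\varepsilon}{2400}=\frac{\sqrt a}{12},\qquad g=(1-x)h+xe_j,\qquad t=\frac{x}{\|\Sigma\|+x\Gamma}\le\frac1\Gamma.$$
From (3.5), (3.6), and $x\le\varepsilon\le\frac12$,
$$\sum_ig^i\alpha_i\ge\frac\varepsilon2(\|\Sigma\|+x\Gamma)=\frac{\varepsilon x}{2t}.$$
Moreover, $\sum_ig^iu_i=xu_j$ and $t\|Q\|\le x$, so $\nu^2\le2x^2$. Lemma 3.2 gives $\mathrm E[\Theta(g_t,g)]\le(da)^{1/4}$ and
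$$\mathrm E[\log U^g_t]\ge\frac{\varepsilon x}6-200x^2=\frac{\varepsilon^2}{28800}>a.$$
This contradicts Assumption 3.1. ∎

### 3.3. Bounds at stopping times

The first bound uses the functional $(\sum_iy_i^p)^{1/p}$, which is familiar as a measure of diversity in stochastic portfolio theory [7].

**Lemma 3.3.** *Under Assumption 3.1, $K\le C(a+\sqrt a)L$.*

*Proof.* Suppose that $0<p\le1$, $\eta\ge0$, and $\beta_i+\frac p2|u_i|^2\le\eta$ for all $i$. Then
$$e^{-p\eta t}\sum_i(h^ie^{\alpha_it}Z^i_t)^p$$
is a supermartingale, whose initial value is at most $(d+1)^{1-p}$. We have $\sum_iy_i\le(\sum_iy_i^p)^{1/p}$ for $y_i\ge0$, and $\log(d+1)\le L$. So (3.2) and Jensen's inequality give
$$\mathrm E[\log U^h_\tau]\le\frac{1-p}pL+\eta T\qquad\text{for }\tau\le T.\tag{3.7}$$

If $a\le a_0$ then, by (3.4), we may take $p=1-4\varepsilon\ge\frac12$ and $\eta=2\varepsilon^2\Lambda$. Letting $\Lambda\to0$ in (3.7), we obtain $K\le8\varepsilon L$.

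If $a>a_0$, let $j$ maximize $\beta_j$, and take $v=\sigma_j$. For $h=(e_i+e_j)/2$, (3.1) gives
$$a+\log2\ge\mathrm E[\max(X^i_t,X^j_t)]\ge\beta_it+|u_i|\sqrt{t/(2\pi)}\qquad\text{for all }t>0.$$
Optimizing over $t$ yields $|u_i|^2\le8\pi(a+\log2)|\beta_i|$. Thus (3.7) holds with $\eta=0$ and $1/p=4\pi(a+\log2)$, and $K\le CaL$. ∎

For small $a$ this bound has the wrong order. The following theorem removes the square root.

**Theorem 3.1.** *Under Assumption 3.1,*
$$K(l)\le C\,\Phi(a),\qquad\Phi(a):=\min\{aL^2,\ (a+\sqrt a)L\}.$$

*Proof.* By Lemma 3.3, $K$ is finite, and it remains to prove that $K\le CaL^2$. We may suppose that $K>0$. With $\delta$ from Lemma 3.1, set
$$\varepsilon=200\sqrt a,\qquad D=\delta^{-3},\qquad\Lambda=8\log(D(d+1)).$$
Then $1\le\Lambda\le CL$. If $a>a_0$ or $\varepsilon\Lambda>\delta^2/4$, then $\sqrt aL\ge1/C$, and Lemma 3.3 already gives the claim. So we assume that
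$$a\le a_0,\qquad\varepsilon\Lambda\le\delta^2/4.$$
Put $p=1-4\varepsilon\ge\frac34$, and note that
$$(D(d+1))^{1-p}=e^{\varepsilon\Lambda/2}\le1+\varepsilon\Lambda\le2.\tag{3.8}$$

*Step 1: choice of the time scale.* Choose $h$ and a bounded $\tau$ with $\mathrm E[\log U^h_\tau]\ge(1-\delta/4)K$. By (2.1) and (2.5), every stopping time $\zeta$ satisfies
$$\mathrm E[\log U^h_{\tau\wedge\zeta}]\ge\big(1-\tfrac\delta4-\mathrm P(\tau>\zeta)\big)K.\tag{3.9}$$
Choose $T\ge0$ such that
$$\mathrm P(\tau>T)\le1-\delta\le\mathrm P(\tau\ge T).$$
Taking $\zeta=T$ in (3.9) shows that $T>0$. Brownian scaling changes neither $K$ nor Assumption 3.1, so we may assume that $T=1$.

*Step 2: slow and fast assets.* Take $v$ and $B$ from Proposition 3.1. Let $I=\{i\mid|u_i|^2\le\Lambda\}$, and let $J$ be its complement. Define
$$\bar\alpha_i=\begin{cases}\varepsilon\,u_i^\top Bu_i,&i\in I,\\2\varepsilon|u_i|^2,&i\in J,\end{cases}\qquad Y^i_t=h^ie^{\bar\alpha_it}Z^i_t,\qquad Y_t=\sum_iY^i_t,$$
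and
$$s=\frac1\Lambda\Big\|\sum_{i\in I}h^iu_iu_i^\top\Big\|,\qquad m=\sum_{i\in J}h^i.$$
For $i\in J$, the process $(Y^i)^p$ is a martingale. Let $\zeta$ be the first time at which $\max_{i\in J}Y^i_t=Dm$, with $\zeta=\infty$ if $m=0$. If $m>0$, the maximal inequality and (3.8) give
$$\mathrm P(\zeta<\infty)\le\sum_{i\in J}\Big(\frac{h^i}{Dm}\Big)^p\le\frac{(D(d+1))^{1-p}}D\le\frac\delta4.$$
Put $\theta=\tau\wedge1\wedge\zeta$. Then $\mathrm P(\theta=1)\ge1-2\delta$. From (3.9) and (3.2)–(3.4),
$$\frac\delta2K\le\mathrm E[\log U^h_\theta]\le2\varepsilon^2\Lambda+\mathrm E[\log Y_\theta].\tag{3.10}$$

*Step 3: the mean of $Y_\theta$.* For $i\in I$ we have $0\le\bar\alpha_i\le\varepsilon\Lambda\le1$ and $\mathrm E[Y^i_\theta]\le h^ie^{\bar\alpha_i}$. Since $\|B\|\le1$,
$$\sum_{i\in I}h^i(e^{\bar\alpha_i}-1)\le2\sum_{i\in I}h^i\bar\alpha_i\le2\varepsilon\Lambda s.\tag{3.11}$$
For $i\in J$ we have $Y^i_\theta\le Dm$. Hence, by (3.8),
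$$\sum_{i\in J}\mathrm E[Y^i_\theta]\le(Dm)^{1-p}\sum_{i\in J}(h^i)^p\le m(1+\varepsilon\Lambda).$$
It follows that
$$\mathrm E[Y_\theta]\le1+2\varepsilon\Lambda(s+m).\tag{3.12}$$

*Step 4: a downward fluctuation.* Write $Y_1-1=N_1+Y'+Y''-m$, where
$$N_1=\sum_{i\in I}h^i(Z^i_1-1),\qquad Y'=\sum_{i\in I}h^i(e^{\bar\alpha_i}-1)Z^i_1,\qquad Y''=\sum_{i\in J}Y^i_1.$$
Apply Lemma 3.1 with $t=1/\Lambda$ and $g^i=h^i1_{\{i\in I\}}$. Then $\nu\ge s$, so $\mathrm P(N_1\le-\delta s)\ge5\delta$.

By (3.11) and Markov's inequality, $\mathrm P(Y'>\delta s/2)\le4\varepsilon\Lambda/\delta\le\delta$.

For $i\in J$,
$$\mathrm E[(Y^i_1)^{1/2}]=(h^i)^{1/2}e^{(1/8-p/4)|u_i|^2}\le(h^i)^{1/2}e^{-\Lambda/16}.$$
Therefore $\mathrm E[(Y'')^{1/2}]\le(m/D)^{1/2}$, and $\mathrm P(Y''>m/2)\le(2/D)^{1/2}\le\delta$. (If $s=0$ then $Y'=0$, and if $m=0$ then $Y''=0$.)

Combining these estimates with $\mathrm P(\theta<1)\le2\delta$, we obtain
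$$\mathrm P\big(Y_\theta\le1-\tfrac\delta2(s+m)\big)\ge\delta.\tag{3.13}$$

*Step 5: conclusion.* For $y>0$ we have $\log y\le y-1-\frac12(1-y)_+^2$. By (3.12) and (3.13),
$$\mathrm E[\log Y_\theta]\le2\varepsilon\Lambda(s+m)-\frac{\delta^3}8(s+m)^2\le\frac{8\varepsilon^2\Lambda^2}{\delta^3}.$$
Inserting this into (3.10) gives $K\le C\varepsilon^2\Lambda^2\le CaL^2$. ∎

## 4. Markets with separated time scales

Let $d\ge2$, $q>0$, and $M>1$, and put $\gamma=1/(1+q)$. Consider the market with independent risky assets and
$$|\sigma_j|=M^{-j},\qquad\beta_j=-\tfrac12\gamma M^{-2j},\qquad1\le j\le d.\tag{4.1}$$
The $\beta_j$ are negative and distinct, so Assumption 3.1 of [15] holds. Buying and holding yields at best the growth rate $r$.

We realize these markets for all $M$ on one probability space by setting
$$e^{X^j_t}=\xi^j(M^{-2j}t),\qquad\xi^j(s)=\exp\{\tilde W^j_s-\gamma s/2\},$$
with independent Brownian motions $\tilde W^j$. Each $\xi^j$ tends to 0 almost surely, and it reaches a level $z>1$ with probability $z^{-\gamma}$.

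**Lemma 4.1.** *For all sufficiently large $M$, we have $A(0)\le2\min\{q,q^2\}$.*

*Proof.* First consider the bond and one asset $\xi$ with unit volatility. We use the occupation-time argument of [15, Lemma 3.2]. If $y$ is the weight of the risky asset, then $f=\frac12y(1-\gamma-y)$. The process $\log(y_t/(1-y_t))$ is a Brownian motion with drift $-\gamma/2$, whose Green function is at most $2/\gamma$. Thus, for all $y\in(0,1)$ and $s\ge0$,
$$\mathrm E[\log(1-y+y\xi(s))]\le\frac1\gamma\int_0^{1-\gamma}\frac{1-\gamma-z}{1-z}\,dz\le\frac{(1-\gamma)^2}\gamma=\frac{q^2}{1+q}.$$
For $y\in\{0,1\}$ the left-hand side is nonpositive.

Now fix $h$ and $t$, and put $s_j=M^{-2j}t$. At most one $s_j$ lies in $(1/M,M)$. Let $i$ be its index, or let $i=1$ if there is none. Then
$$\log U^h_t\le\log(1-h^i+h^i\xi^i(s_i))+\sum_{j\ne i}(\log\xi^j(s_j))_+.$$
The expectation $\mathrm E[(\tilde W^j_s-\gamma s/2)_+]$ tends to 0 both as $s\to0$ and as $s\to\infty$. So the last sum has mean tending to 0 as $M\to\infty$, uniformly in $t$. Since $q^2/(1+q)\le\min\{q,q^2\}$, the lemma follows. ∎

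**Lemma 4.2.** *Let $\mathcal C$ satisfy $\kappa\le2(k+\sqrt k)$. Put $x=2048(k+\sqrt k)$ and $q=x/\log d$. Then $\rho(\mathcal C)>r$ in the market (4.1) for all sufficiently large $M$.*

*Proof.* By Lemma 2.2(b), it suffices to find $h$ and a bounded stopping time $\tau'>0$ such that
$$\mathrm E[\log U^h_{\tau'}+\log w(h_{\tau'},h)]>k.\tag{4.2}$$

Suppose first that $x\ge2$. Take $h^0=\frac12$ and $h^j=1/(2d)$ for $j\ge1$. Let $\tau$ be the first time at which some $e^{X^j}$ reaches $d^{1/\gamma}$. Each asset does so with probability $1/d$, so $\mathrm P(\tau<\infty)\ge1-1/e$. We always have $U^h\ge\frac12$, and $U^h_\tau\ge e^x/2$ on $\{\tau<\infty\}$. Hence
$$\liminf_{T\to\infty}\mathrm E[\log U^h_{\tau\wedge T}]\ge(1-1/e)x-\log2\ge x/4>k+\kappa.$$
By Lemma 2.1, (4.2) holds with $\tau'=\tau\wedge T$ for large $T$.

Suppose next that $x<2$. Then $k<1$ and $\kappa\le4\sqrt k\le1$. Put $m=x/32$, so that $64\sqrt k\le m<\frac1{16}$. Take $h^0=1-m$ and $h^j=m/d$ for $j\ge1$. Let $y^j_t=h^je^{X^j_t}$, with $y^0_\infty=1-m$ and $y^j_\infty=0$ for $j\ge1$. Let $\tau$ be the first time at which some $e^{X^j}$ reaches $d$.

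Denote by $\iota$ the smallest $j$ for which $\xi^j$ ever reaches $d$, with $\iota=\infty$ if there is none. As $M\to\infty$, almost surely,
$$y^j_\tau\to0\quad(1\le j<\iota),\qquad y^\iota_\tau\to m\quad(\text{if }\iota\le d),\qquad y^j_\tau\to m/d\quad(j>\iota).$$
Indeed, by time $\tau$ the faster assets have decayed and the slower ones have not yet moved. Consequently $\lim|y_\tau-h|_1\le2m$, and
$$U^h_\tau-1\to\Xi:=m\Big(1_{\{\iota\le d\}}-\frac{\iota\wedge d}d\Big).$$

Let $P=\mathrm P(\iota\le d)=1-(1-d^{-\gamma})^d\ge1-1/e$. Summing a geometric series gives $\mathrm E[\iota\wedge d]=Pd^\gamma$. Since $q<3$, we have $(1-\gamma)\log d=x/(1+q)\ge x/4$. Therefore
$$\mathrm E[\Xi]=mP(1-d^{-(1-\gamma)})\ge m(1-1/e)(1-e^{-x/4})\ge\frac{mx}{16}=2m^2.$$
As $|\Xi|\le m<\frac12$, it follows that $\mathrm E[\log(1+\Xi)]\ge\mathrm E[\Xi]-m^2\ge m^2$.

Up to time $\tau$, we have $0\le y^j\le m$ for $j\ge1$. By bounded convergence,
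$$\liminf_{M\to\infty}\mathrm E[\log U^h_\tau-5\kappa|y_\tau-h|_1]\ge m^2-40m\sqrt k\ge\tfrac38m^2>k.$$
For each sufficiently large $M$, the expectation still exceeds $k$ when $\tau$ is replaced by $\tau\wedge T$ with $T$ large. Lemma 2.1 and (2.4) then give (4.2). ∎

## 5. Comparing the growth rates

Recall $R=R(d,k)$ from (1.1). In this section, $k'$ and $\kappa'$ are the fee and the round-trip cost of a second schedule $\mathcal C'$.

**Theorem 5.1.** *There are universal constants $0<c_1\le1\le C_1$ with the following properties.*

(i) *Let $d\ge1$, let $\mathcal C$ be any cost schedule, and put $\eta=c_1k/R$. If*
$$k'\le\eta,\qquad\kappa'\le\eta+\eta^{3/4}d^{-1/4},$$
*then $\rho_{\rm p}(\mathcal C')\ge\rho(\mathcal C)$ in every market with $d$ risky assets.*

(ii) *Let $d\ge2$, and let $\mathcal C$ satisfy $\kappa\le2(k+\sqrt k)$. There is a market with $d$ independent risky assets in which*
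$$\rho(\mathcal C)>r=\rho_{\rm s}(\mathcal C')$$
*for every $\mathcal C'$ with $k'\ge C_1k/R$, even if $\kappa'=0$.*

*Proof.* We first note that
$$\Phi(k/R)\le3k,\qquad\Phi(za)\le\sqrt z\,\Phi(a)\quad(0<z\le1).\tag{5.1}$$
The second inequality is immediate. For the first, put $a=k/R$, so that $aL\le k$ and $aL^2\le k(1+k)$. If $k\le1$ then $aL^2\le2k$. If $k\ge1$ then $(a+\sqrt a)L\le(1+\sqrt2)k$.

(i) Put $l=\rho_{\rm p}(\mathcal C')-r$. By Lemma 2.2(b), for all $h$ and $t>0$,
$$\mathrm E[\log U^h_t]-lt\le k'-\mathrm E[\log w'(h_t,h)],\tag{5.2}$$
where $w'$ is defined by (2.2) for $\mathcal C'$.

Suppose that $a:=100\eta\le a_0$. Then $\kappa'\le1$. If $\mathrm E[\Theta(h_t,h)]\le(da)^{1/4}$, then by Lemma 2.1 and $\Theta\le1$, the right-hand side of (5.2) is at most
$$\eta+5\eta+5\eta^{3/4}a^{1/4}\le a.$$
If instead $100\eta>a_0$, the right-hand side is at most $2\eta+\eta^{3/4}\le C\eta$ for every pair $(h,t)$.

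In both cases Assumption 3.1 holds with some $a\le C\eta$. By Theorem 3.1 and (5.1), $K(l)\le k$ if $c_1$ is small enough. Lemma 2.2(a) then gives $\rho(\mathcal C)\le r+l$.

(ii) Take the market (4.1), with $q$ as in Lemma 4.2 and $M$ large enough for Lemmas 4.1 and 4.2. Then $\rho(\mathcal C)>r$. Note that $\log d\ge L/3$.

If $k\le1$ then $A(0)\le2q^2\le Ck/L^2$, while $R\le2L^2$. If $k\ge1$ then $A(0)\le C\min\{k/L,k^2/L^2\}$, while $R\le2\max\{L,L^2/k\}$. In both cases $A(0)\le C_1k/R$ for a universal $C_1$. Lemma 2.2(a) gives $\rho_{\rm s}(\mathcal C')\le r$, and holding the bond gives equality. ∎

For $z\ge1$, let $\mathcal C/z$ be the schedule obtained by dividing $k$, $\log(1+\lambda_i)$, and $-\log(1-\mu_i)$ by $z$. Its round-trip cost is $\kappa/z$. We can now answer the question posed in the introduction.

**Corollary 5.1.** *Let $d\ge2$ and $\kappa\le k+k^{3/4}d^{-1/4}$. Let $z^*$ be the infimum of all $z\ge1$ such that $\rho_{\rm p}(\mathcal C/z)\ge\rho(\mathcal C)$ in every market with $d$ risky assets. Then*
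$$\frac{R(d,k)}{C_1}\le z^*\le\frac{R(d,k)}{c_1}.$$
*The same bounds hold with $\rho_{\rm s}$ in place of $\rho_{\rm p}$.*

*Proof.* For $z=R/c_1\ge1$, we have $k/z=\eta$ and $\kappa/z\le\eta+\eta^{3/4}d^{-1/4}$. So Theorem 5.1(i) gives the upper bound. Since $k^{3/4}\le k+\sqrt k$, Theorem 5.1(ii) applies and excludes every $z\le R/C_1$. ∎

Thus the factor has order $(\log d)^2$ for $k\le1$, order $(\log d)^2/k$ for $1\le k\le L$, and order $\log d$ for $k\ge L$.

In [15], either buying and holding is optimal or the optimal strategy is read off from the quasivariational inequality. The next corollary gives tests for the two alternatives that involve no stopping problem. Put $\bar\beta=\max_{0\le i\le d}\beta_i$.

**Corollary 5.2.** *If $A(\bar\beta)\le c_1k/R$, then buying and holding an asset that attains $\bar\beta$ is optimal, whatever the proportional costs. If $A(\bar\beta)>k+\kappa$, then some periodic strategy has a growth rate greater than $r+\bar\beta$.*

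*Proof.* In the first case, Assumption 3.1 holds with $l=\bar\beta$ and $a=c_1k/R$. As in the proof of Theorem 5.1(i), $K(\bar\beta)\le k$, so $\rho(\mathcal C)\le r+\bar\beta$. The second claim follows from Lemmas 2.1 and 2.2(b). ∎

**Remark 5.1.** We have not optimized the constants, and those given by the proofs are far from sharp. The markets in Theorem 5.1(ii) depend on $k$ and have widely separated volatilities, so there is no conflict with the small-cost results for a fixed market. We have not determined $z^*$ for proportional costs beyond the range of Corollary 5.1.
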